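\documentclass[11pt]{scrartcl}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Norm}{\mathcal{N}}

\title{Majority-Agreeable Sets and Almost All Cases of Stahl's Conjecture for $K(2k+o(k),k)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A set of items is \emph{agreeable} to an agent if she likes it at least as much as the items left out. We ask how large a majority of $n$ agents with monotonic preferences can be won by a set containing $\frac{m+d}{2}$ of $m$ items. Write $n=(q-1)m+\sigma$ with $1\leq\sigma\leq m$. We show that if $\sigma\geq C_\varepsilon d^{1/2-\varepsilon}m^{1/2+\varepsilon}$, then some such set has at least $qd$ more supporters than opponents. This margin is optimal up to parity, and it can be attained in expected polynomial time using value queries.

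As a consequence, we make progress on Stahl's conjecture from 1976 that the $(qk-r)$-fold chromatic number of the Kneser graph $K(m,k)$ is $qm-2r$ for $0\leq r<k$. With $d=m-2k$, we prove the conjecture for every $q$ and every $r\leq k-O_\varepsilon(d^{1/2-\varepsilon}k^{1/2+\varepsilon})$. When $m=(2+o(1))k$, this covers all but $o(k)$ values of $r$, whereas the range in the literature for general $q$, $m$ and $k$ is $r\leq k/d$.
\end{abstract}

\section{Introduction}

Suppose that a group has to select items for common use, and that there is room for only slightly more than half of them. A modest request that each member can make is that the selection be \emph{agreeable} to her, i.e., that she would not rather have the items that were left behind. This notion is due to Suksompong \cite{Suksompong16}. For $n$ agents with monotonic preferences over $m$ items, there is always a set of at most $\left\lfloor\frac{m+n}{2}\right\rfloor$ items that is agreeable to everyone; the proof rests on Lov\'asz's theorem on the chromatic number of Kneser graphs \cite{Lovasz78,ManurangsiSu19}. Manurangsi and Suksompong \cite{ManurangsiSu17} studied how well the smallest agreeable set can be approximated, and found that very little is possible in polynomial time when general preferences are accessed through value queries. Efficient algorithms that attain the worst-case bound are known for additive utilities, for a constant number of agents, and when $n$ is very close to $m$ \cite{GoldbergHoIg22,Haviv22}.

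All of these results insist on unanimity, and this makes the worst-case bound vacuous for large groups. Once there are as many agents as items, each item may be the only one that some agent cares about, and then nothing can be left out. A large group would more likely put the selection to a vote, in the spirit of the democratic fairness of Segal-Halevi and Suksompong \cite{SegalhaleviSu19}. We therefore fix the size of the set and try to maximize its \emph{margin}, the number of agents who find it agreeable minus the number who do not. Suppose that $k<m/2$ items must be left out, and let $d=m-2k$. By the Erd\H{o}s--Ko--Rado theorem \cite{ErdosKoRa61}, a random set has expected margin at least $d\cdot\frac{n}{m}$.

In this paper, we show that $\frac nm$ can be rounded up, provided that $n$ is not too close above a multiple of $m$. More precisely, write $n=(q-1)m+\sigma$ with $1\leq\sigma\leq m$. For every $\varepsilon\in(0,1/2)$, a margin of $qd$ can be guaranteed as soon as
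\[\sigma\geq C_\varepsilon\, d^{1/2-\varepsilon}m^{1/2+\varepsilon}.\]
This margin is optimal up to parity, and a set attaining it can be computed in expected polynomial time in the value oracle model. For sets of size $\frac m2+o(m)$, we thus determine the worst-case margin for all but a vanishing fraction of the values of $n$.

Just as unanimity corresponds to colorings of Kneser graphs, our question corresponds to their multicolorings. The vertices of the Kneser graph $K(m,k)$ are the $k$-subsets of an $m$-set, with disjoint subsets being adjacent. Its \emph{$b$-fold chromatic number} $\chi_b(K(m,k))$ is the least number of colors needed to give $b$ colors to every vertex so that adjacent vertices share no color. In 1976, Stahl \cite{Stahl76} conjectured that
\begin{equation}
\label{eq:stahl}
\chi_{qk-r}(K(m,k))=qm-2r\qquad\text{for all } m\geq 2k,\ q\geq 1,\ 0\leq r<k,
\end{equation}
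and proved the upper bound. The conjecture would determine exactly when one Kneser graph has a homomorphism to another. The case $q=1$ is equivalent to Lov\'asz's theorem. The conjecture is also known for $r=0$ and for $d\leq 1$ \cite{Stahl76}, for $k\leq 3$ \cite{Stahl98}, and for the graph $K(10,4)$ \cite{KincsesMaMa13}. For general parameters, Stahl \cite{Stahl98} proved it up to an additive error of $k^2-3k+4$, and van den Heuvel and Xu \cite{HeuvelXu24}, extending a result of Oszt\'enyi \cite{Osztenyi20}, proved it for $r\leq k/d$. Our result implies \eqref{eq:stahl} for every $q$ and every
\[r\leq k-O_\varepsilon\left(d^{1/2-\varepsilon}k^{1/2+\varepsilon}\right).\]
When $d=o(k)$, the fraction of values of $r$ covered thus rises from about $1/d$ to $1-o(1)$. We do not settle the whole conjecture: our range misses the largest values of $r$, and it is empty unless $d$ is at most a small constant times $k$.

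Our proof uses no topology. The algorithm commits items to one of two sides, one at a time, and gives each agent a weight that measures how undecided she still is between the sides. In Section \ref{sec:weights}, we construct the weight function and prove a dichotomy. Either an agent essentially cares about a single item, or the losses of weight that the items can cause her add up to noticeably less than her weight. Separating the color classes that are governed by one element from the others is an idea used in \cite{Stahl98,HeuvelXu24}, where it relies on the Hilton--Milner theorem. We use instead Filmus's version \cite{Filmus16} of the Friedgut--Kalai--Naor theorem \cite{FriedgutKaNa02}, and we apply it again after every step. Our weight is a modification of the Gaussian isoperimetric function, whose use along a martingale goes back to Bobkov \cite{Bobkov97} and to Barthe and Maurey \cite{BartheMa00}.

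Next, in Section \ref{sec:general}, we present and analyze the algorithm. The rounding comes from the fact that the number of agents who care about a given single item is an integer. Together with the dichotomy, this yields an item that is cheaper to commit than the average, until the total weight per remaining item has climbed to $q$.

Finally, in Section \ref{sec:kneser}, we show that the margin is optimal and derive the consequence for Stahl's conjecture.

\section{Preliminaries}

There are $n$ agents and a set $S$ of $m$ items. Agent $i$ has a complete and transitive preference $\succeq_i$ over the subsets of $S$, with strict part $\succ_i$. Preferences are \emph{monotonic}: $T'\succeq_i T$ whenever $T'\supseteq T$. In the \emph{value oracle model}, each preference is represented by a utility function that an algorithm may evaluate on any subset. Throughout, $k$ is an integer with $1\leq k<m/2$, and $d=m-2k$.

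\begin{definition}
A set $T\subseteq S$ is \emph{agreeable} to agent $i$ if $T\succeq_i S\setminus T$; otherwise agent $i$ is an \emph{opponent} of $T$. The \emph{margin} of $T$ is $n$ minus twice the number of its opponents.
\end{definition}

It is convenient to break ties. Fix an arbitrary item. Let $f_i(R)=1$ if $R\succ_i S\setminus R$, or if agent $i$ is indifferent between these two sets and $R$ contains the fixed item. Otherwise let $f_i(R)=0$. Then $f_i$ is monotone, $f_i(R)+f_i(S\setminus R)=1$ for all $R$, and every opponent of $S\setminus R$ has $f_i(R)=1$.

\begin{definition}
Let $A',B'\subseteq S$ be disjoint sets of size $k$. Agent $i$ is \emph{undecided} between $A'$ and $B'$ if $f_i(A')=f_i(B')=0$.
\end{definition}

No agent has $f_i(A')=f_i(B')=1$. Hence, if $u$ agents are undecided, one of $S\setminus A'$ and $S\setminus B'$ has at most $\frac{n-u}{2}$ opponents, and so has margin at least $u$. Our task is therefore to find a pair with many undecided agents.

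We will work with random subsets of a fixed size. The \emph{slice} of density $p$ on a ground set of $s$ elements is the family of its subsets of size $ps$, with the uniform distribution. Let $x_j$ be the indicator that element $j$ lies in the random subset, and let
\[\bar x_j=\frac{x_j-p}{\sqrt{p(1-p)}}.\]
Then $\sum_j\bar x_j=0$, $\E[\bar x_j^2]=1$, and $\E[\bar x_j\bar x_{j'}]=-\frac{1}{s-1}$ for $j\neq j'$. We write $\Norm$ for a standard normal variable and $z_+$ for $\max\{z,0\}$. The following three known results are stated for slices with $p\in[1/3,2/3]$ and $s\geq 6$.

\begin{lemma}[{\cite[Theorem 3.1]{Filmus16}}]
\label{lem:fkn}
There is an absolute constant $C_0\geq 1$ such that the following holds. If $g$ is a $\{0,1\}$-valued function on the slice and $P$ is an affine function of the $x_j$, then $\Pr[g\neq g']\leq C_0\E[(g-P)^2]$ for some $g'$ of the form $0$, $1$, $x_j$ or $1-x_j$.
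\end{lemma}

\begin{lemma}[\cite{Hoeffding63}]
\label{lem:fourth}
If $\sum_j c_j=0$, then $\E\big[(\sum_j c_jx_j)^4\big]\leq 4(\sum_j c_j^2)^2$.
\end{lemma}

Indeed, by \cite[Theorem 4]{Hoeffding63} the fourth moment is at most what it would be for sampling with replacement, which is at most $p\sum_j c_j^4+3p^2(\sum_j c_j^2)^2$.

\begin{lemma}[\cite{ErdosRe59,Hajek60}]
\label{lem:clt}
If $\sum_j c_j=0$, $\sum_j c_j^2=1$ and $\max_j|c_j|\to 0$, then $\sum_j c_j\bar x_j$ converges in distribution to $\Norm$.
\end{lemma}

Since the second moments in Lemma \ref{lem:clt} are bounded, the convergence also holds in the Wasserstein distance $W_1$. In particular, $\E(\sum_j c_j\bar x_j-u)_+\to\E(\Norm-u)_+$ uniformly in $u$.

\section{Weights and Losses}
\label{sec:weights}

In this section, we consider a single $\{0,1\}$-valued function $g$ on a slice. For a concave function $\psi$ on $[0,1]$, define the \emph{loss} at element $j$ as
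\[L_j^\psi(g)=\psi(\E g)-\E\,\psi(\E[g\mid x_j])\geq 0.\]
This is the expected decrease in $\psi(\E g)$ when $x_j$ is revealed. Our aim is the following dichotomy.

\begin{theorem}
\label{thm:weight}
For every $\theta\in(1/2,1)$, there exist constants $\beta\in(0,1/100]$, $\tau\in(0,1-\theta]$ and $s_0$, and a concave Lipschitz function $w:[0,1]\to[0,1]$ with $w(0)=0$, $w(1/2)=1$, $w(z)=w(1-z)$ and
\begin{equation}
\label{eq:wupper}
w(z)\leq 1.05\cdot 2z\left(1+\ln\frac{1}{2z}\right)\qquad\text{for } 0<z\leq\frac12,
\end{equation}
with the following property. On any slice with $s\geq s_0$ and $|p-1/2|\leq\beta/2$, every $\{0,1\}$-valued function $g$ satisfies at least one of:
\begin{itemize}
\item[(a)] $w(\E g)=1$, and $L_j^w(g)=0$ for all but at most one $j$;
\item[(b)] $\sum_j\min\left\{L_j^w(g)/\theta,\ L_j^w(g)+\tau\right\}\leq w(\E g)$.
\end{itemize}
\end{theorem}

We build $w$ from the Gaussian isoperimetric function $I$. Let $\varphi$ be the standard normal density. For $z=\Pr[\Norm>u]$, set $I(z)=\varphi(u)$, and set $I(0)=I(1)=0$. Then $I(z)=I(1-z)$ and
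\begin{equation}
\label{eq:gauss}
I'(z)=u,\qquad I''(z)=-\frac{1}{I(z)},\qquad I(z)=uz+\E(\Norm-u)_+.
\end{equation}
We need two further facts. The second is a case of the tensorization principle of Lata{\l}a and Oleszkiewicz \cite{LatalaOl00}. Short proofs of both are given in Appendix \ref{app:gauss}.

\begin{lemma}
\label{lem:gauss}
Let $\Psi(z)=I(z)-z(1-z)/4$.
\begin{itemize}
\item[(i)] For $0<z\leq 1/2$, we have $I(z)\leq I(1/2)\cdot 2z\left(1+\ln\frac1{2z}\right)$.
\item[(ii)] The function $\Psi$ is concave and nonnegative. If $\psi\in\{I,\Psi\}$ and $G$ is a $[0,1]$-valued function of finitely many independent bits $x_j$, then
\[\sum_j\big(\psi(\E G)-\E\,\psi(\E[G\mid x_j])\big)\leq\psi(\E G)-\E\,\psi(G).\]
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:weight}]
We straighten $I$ near $0$ and $1$ and flatten it near $1/2$. For a small $\beta\leq 1/100$ to be fixed below, define $v$ by $v(0)=0$, $v(z)=v(1-z)$, and
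\[v'(z)=\big(I'(\max\{z,\beta\})-I'(1/2-\beta)\big)_+\qquad\text{for } 0\leq z\leq 1/2.\]
The function $v$ is linear on $[0,\beta]$ and constant on $[1/2-\beta,1/2+\beta]$. Its derivative is continuous, and $v''$ is piecewise equal to $I''$ or $0$. Hence $v$ and $I-v$ are both concave. It follows that $0\leq v\leq I$ and $L_j^v\leq L_j^I$. Integrating $I'-v'$ gives
\[I(z)-v(z)\leq I(\beta)-\beta I'(\beta)+zI'(1/2-\beta)\qquad\text{for } z\leq 1/2.\]
By \eqref{eq:gauss}, we have $I(\beta)-\beta I'(\beta)=o(\beta)$ and $I'(1/2-\beta)=o(1)$ as $\beta\to 0$. Therefore
\begin{equation}
\label{eq:close}
I(z)-v(z)\leq\xi\, z(1-z)\qquad\text{for } \beta/3\leq z\leq 1-\beta/3,
\end{equation}
where $\xi=\xi(\beta)\to 0$ as $\beta\to 0$. Let $w=v/v(1/2)$. We take $\beta$ small enough that $v(1/2)\geq I(1/2)/1.05$, so that \eqref{eq:wupper} follows from Lemma \ref{lem:gauss}(i).

Now fix $g$. Let $\mu=\E g$ and $a_j=\E[g\bar x_j]$, so that $\sum_j a_j=0$ and $\E[g\mid x_j]=\mu+a_j\bar x_j$. Let $\delta$ be the least value of $\Pr[g\neq g']$ over all $g'$ of the form $x_j$ or $1-x_j$. Replacing $g$ by $1-g$ changes neither its weight nor its losses, so we may assume that $\delta=\Pr[g\neq x_1]$. For $j\neq 1$, we then have
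\begin{equation}
\label{eq:middle}
\left|\E[g\mid x_j]-\frac12\right|\leq\frac\beta2+\frac1{s-1}+3\delta.
\end{equation}
We distinguish three cases, using an absolute constant $\delta_0\leq 1/20$ that is chosen in the second case.

\medskip
(Case 1: $\delta\leq\beta/10$.) For large $s$, the right-hand side of \eqref{eq:middle} is at most $\beta$. Thus $\mu$ and the values of $\E[g\mid x_j]$ for $j\neq 1$ all lie in the interval on which $w=1$, and (a) holds.

\medskip
(Case 2: $\beta/10<\delta\leq\delta_0$.) Let $b_j=\E[(g-x_1)\bar x_j]$, so that $\sum_j b_j=0$. H\"older's inequality and Lemma \ref{lem:fourth} give
\[\sum_j b_j^2=\E\Big[(g-x_1)\sum_j b_j\bar x_j\Big]\leq O(\delta^{3/4})\Big(\sum_j b_j^2\Big)^{1/2}.\]
Since $|a_j-b_j|\leq 1/s$ for $j\neq 1$, we get $\sum_{j\neq 1}a_j^2=O(\delta^{3/2}+1/s)$. By \eqref{eq:middle}, the conditional means for $j\neq 1$ lie in $[1/4,3/4]$, where $|w''|$ is bounded independently of $\beta$. Consequently,
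\[\frac1\theta\sum_{j\neq 1}L_j^w(g)\leq C_1\left(\delta^{3/2}+\frac1s\right)\]
for an absolute constant $C_1$. We choose $\delta_0$ so that $C_1\sqrt{\delta_0}\leq 1$.

Conditioned on either value of $x_1$, the probability that $g\neq x_1$ is at most $3\delta\leq 1/2$, and it averages to $\delta$. As $w(z)\geq 2z$ on $[0,1/2]$, we have $L_1^w(g)\leq w(\mu)-2\delta$. The sum in (b) is therefore at most
\[w(\mu)-2\delta+\tau+\delta+C_1/s.\]
This is at most $w(\mu)$ provided that $\tau+C_1/s_0\leq\beta/10$.

\medskip
(Case 3: $\delta>\delta_0$.) If $\mu<\beta/3$, then every conditional mean is at most $3\mu<\beta$. Since $w$ is linear on $[0,\beta]$, all losses vanish and (b) holds. The case $\mu>1-\beta/3$ is symmetric. Assume from now on that $\beta/3\leq\mu\leq 1-\beta/3$, and let $V=\mu(1-\mu)\geq\beta/6$.

The affine function $P=\mu+\frac{s-1}{s}\sum_j a_j\bar x_j$ satisfies $\E[(g-P)^2]=V-\frac{s-1}{s}\sum_j a_j^2$. Moreover, $g$ differs from each of $0$, $1$, $x_j$ and $1-x_j$ with probability at least $\delta_0V$. With $c_0=\delta_0/C_0$, Lemma \ref{lem:fkn} yields
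\begin{equation}
\label{eq:gap}
\frac{s-1}{s}\sum_j a_j^2\leq(1-c_0)V.
\end{equation}

For a small $\gamma>0$, let $J=\{j:|a_j|>\gamma\}$. Note that $|J|\leq\gamma^{-2}$. Define
\[G=\E[g\mid (x_j)_{j\in J}],\qquad L_{\mathrm{big}}=\sum_{j\in J}L_j^I(g),\qquad L_{\mathrm{small}}=\sum_{j\notin J}L_j^I(g).\]
In what follows, $\beta$ is regarded as fixed, and $o(1)$ denotes an error that tends to zero, uniformly in $g$ and $p$, when first $s\to\infty$ and then $\gamma\to 0$.

We start with $L_{\mathrm{big}}$. As $s\to\infty$, the total variation distance between $(x_j)_{j\in J}$ and independent bits with mean $p$ tends to zero. Since $I$ and $\Psi$ are uniformly continuous, Lemma \ref{lem:gauss}(ii) applies to $G$ up to an error of $o(1)$. Taking $\psi=I$ gives
\begin{equation}
\label{eq:big1}
L_{\mathrm{big}}\leq I(\mu)-\E\,I(G)+o(1).
\end{equation}
Taking $\psi=\Psi$, and using $L_j^I(g)=L_j^\Psi(g)+a_j^2/4$ together with \eqref{eq:gap}, gives
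\begin{equation}
\label{eq:big2}
L_{\mathrm{big}}\leq\Psi(\mu)+\frac{(1-c_0)V}{4}+o(1)=I(\mu)-\frac{c_0V}{4}+o(1).
\end{equation}

Next, let $\alpha=(\sum_{j\notin J}a_j^2)^{1/2}$. We claim that
\begin{equation}
\label{eq:alpha}
\alpha\leq\E\,I(G)+o(1).
\end{equation}
This is clear if $\alpha\leq\sqrt\gamma$. Otherwise, let $Q=\sum_{j\notin J}(a_j/\alpha)\bar x_j$, so that $\alpha=\E[gQ]$. The coefficients of $Q$ have absolute value at most $\sqrt\gamma$, and their squares add up to $1$. Their sum is $-\sum_{j\in J}a_j/\alpha$, which is bounded independently of $s$. Condition on $(x_j)_{j\in J}$. The other coordinates then form a slice of density $p+O(|J|/s)$. Centering and renormalizing the coefficients for this slice changes $Q$ by $o(1)$ in $L^2$, so Lemma \ref{lem:clt} applies. For every real $u$ we have $gQ\leq ug+(Q-u)_+$, and hence
\[\E[gQ\mid(x_j)_{j\in J}]\leq uG+\E(\Norm-u)_++o(1).\]
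By \eqref{eq:gauss}, the infimum over $u$ of the right-hand side is at most $I(G)+o(1)$. Averaging proves \eqref{eq:alpha}.

For $j\notin J$, we have $|\E[g\mid x_j]-\mu|\leq 2\gamma$, so Taylor's theorem and \eqref{eq:gauss} give $L_j^I(g)\leq(1+o(1))\,a_j^2/(2I(\mu))$. Since $\E\,I(G)\leq I(\mu)$ and $I(\mu)\geq I(\beta/3)$, it follows from \eqref{eq:alpha} that
\[2L_{\mathrm{small}}\leq(1+o(1))\frac{\alpha^2}{I(\mu)}\leq\E\,I(G)+o(1).\]
Adding \eqref{eq:big1} yields $L_{\mathrm{big}}+2L_{\mathrm{small}}\leq I(\mu)+o(1)$. We multiply this inequality by $\frac1{2\theta}$, multiply \eqref{eq:big2} by $1-\frac1{2\theta}$, and add, obtaining
\[L_{\mathrm{big}}+\frac{L_{\mathrm{small}}}{\theta}\leq I(\mu)-c_1V+o(1),\qquad\text{where } c_1=\left(1-\frac1{2\theta}\right)\frac{c_0}{4}.\]

The constant $c_1$ depends only on $\theta$, so we can now fix the parameters. First choose $\beta$ so that, in addition to the earlier requirement, $\xi\leq c_1/2$ in \eqref{eq:close}. Then choose $\gamma$ and $s_0$ so that the last error term is at most $c_1\beta/24$. Since $V\geq\beta/6$, the right-hand side above is at most $v(\mu)-c_1\beta/24$. Using $L_j^v\leq L_j^I$ and dividing by $v(1/2)<1$, we get
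\[\sum_{j\in J}L_j^w(g)+\frac1\theta\sum_{j\notin J}L_j^w(g)\leq w(\mu)-\frac{c_1\beta}{24}.\]
As $|J|\leq\gamma^{-2}$, this implies (b) whenever $\tau\leq c_1\beta\gamma^2/24$. Finally, we decrease $\tau$ and increase $s_0$ so that $\tau\leq 1-\theta$ and the requirements of the first two cases hold.
\end{proof}

\section{General Preferences}
\label{sec:general}

We now come to our main result.

\begin{theorem}
\label{thm:main}
For every $\varepsilon\in(0,1/2)$, there exists a constant $C\geq 3$ such that the following holds. Let $1\leq k<m/2$ and $d=m-2k$, and let $n=(q-1)m+\sigma$, where $q\geq 1$ is an integer and
\[C\,d^{1/2-\varepsilon}m^{1/2+\varepsilon}\leq\sigma\leq m.\]
For any $n$ agents with monotonic preferences, there exists a set of $m-k$ items with margin at least $qd$. Moreover, a randomized algorithm in the value oracle model finds such a set in expected time polynomial in $n$ and $m$.
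\end{theorem}

For the rest of this section, let $\theta=1/2+\varepsilon$, and take $w,\beta,\tau,s_0$ from Theorem \ref{thm:weight}. Fix an integer $K$ that is at least $s_0$, $400$, $20/\beta$, $1/\tau$ and $100$ times the Lipschitz constant of $w$, and that satisfies
\begin{equation}
\label{eq:K}
\sum_{t\geq K}2t\,e^{-2\beta^2t/25}\leq 1.
\end{equation}

Let $Z$ be empty if $m$ is even, and let it consist of one dummy element if $m$ is odd. A \emph{state} is a pair of disjoint sets $A,B\subseteq S$, each of size at most $k$. The items in $U=S\setminus(A\cup B)$ are \emph{open}, and we write $M=|U|$. The slice of the state consists of the sets $X\subseteq U\cup Z$ with $|A|+|X|=(m+|Z|)/2$, and we denote its density by $p$. On this slice, agent $i$ is described by the function
\[g_i(X)=f_i(A\cup(X\setminus Z)).\]
The \emph{load} of an open item $j$ is $\sum_i L_j^w(g_i)$. The \emph{surplus} of the state is the number $y$ defined by
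\[\sum_i w(\E g_i)=(q-1+y)M.\]
In the initial state $A=B=\emptyset$, the slice is closed under complementation. Hence $\E g_i=1/2$ for all $i$, and $y=\sigma/m$.

One \emph{run} of our algorithm starts from the initial state and repeats the following steps.
\begin{enumerate}
\item Extend $A$ and $B$ uniformly at random to disjoint sets $A'$ and $B'$ of size $k$. If $S\setminus A'$ or $S\setminus B'$ has margin at least $qd$, output it.
\item If $|A|=k$ or $|B|=k$, end the run.
\item Estimate the loads by sampling, and pick an open item with the smallest estimate. Add it to $A$ with probability $p$, and to $B$ otherwise.
\end{enumerate}
Runs are repeated until a set is output. The function $w$ is Lipschitz and can be evaluated efficiently, and all loads lie in $[0,n]$. Polynomially many samples therefore ensure that the expected load of the item picked in Step 3 exceeds the smallest load by at most $1/m$. It suffices to show that a run succeeds with inverse polynomial probability. For the analysis, we let the run continue after an output.

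If Step 3 picks item $j$, the new value of $\E g_i$ is distributed as $\E[g_i\mid x_j]$. So if $j$ has load $q-1+\eta$, the new surplus $y'$ satisfies
\begin{equation}
\label{eq:drift}
\E y'=y+\frac{y-\eta}{M-1}.
\end{equation}

Call a state \emph{regular} if $M\geq Kd$ and $|p-1/2|\leq\beta/2$. With $a=k-|A|$, the sets in the slice have size $a+(d+|Z|)/2$. Hence a regular state has
\begin{equation}
\label{eq:band}
0.49M\leq a<a+d\leq 0.51M.
\end{equation}
Since $k-|B|=M-a-d$, a run never ends in a regular state.

The first lemma is where the rounding takes place.

\begin{lemma}
\label{lem:step}
Consider a regular state with surplus $y<1$, and let $q-1+\eta$ be the smallest load of an open item. Then $y-\eta\geq\min\{(1-\theta)y_+,\tau\}$.
\end{lemma}

\begin{proof}
In both cases of Theorem \ref{thm:weight}, the losses of an agent add up to at most her weight. Averaging over the open items gives $\eta\leq y$. This proves the lemma if $\eta\leq 0$, so assume that $\eta>0$.

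Let $\zeta(z)=\min\{(1/\theta-1)z,\tau\}$; this function is nondecreasing and subadditive for $z\geq 0$. We let the agents pay the open items. An agent who satisfies (a) pays $1$ to the open item at which her loss is positive, if there is one. Every other agent $i$ pays $L_j^w(g_i)+\zeta(L_j^w(g_i))$ to each open item $j$. By Theorem \ref{thm:weight}, no agent pays more than her weight. Some open item $j$ therefore receives at most $q-1+y$.

Suppose that $j$ is paid by $o$ agents of the first kind, and that the losses at $j$ of the agents of the second kind add up to $\Lambda$. Since $o\leq q-1+y<q$ and $o$ is an integer, we have $o\leq q-1$. Each loss is at most $1$, so $o+\Lambda\geq q-1+\eta$, and hence $\Lambda\geq\eta$. It follows that
\[q-1+y\geq o+\Lambda+\zeta(\Lambda)\geq q-1+\eta+\zeta(\eta).\]
Thus either $y\geq\eta/\theta$, in which case $y-\eta\geq(1-\theta)y$, or $y-\eta\geq\tau$.
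\end{proof}

By Lemma \ref{lem:step}, the surplus grows in expectation at rate $1-\theta$ until it reaches $\tau$, and at rate $\tau$ until it reaches $1$. The next lemma treats these two phases together, taking into account that the density may drift.

\begin{lemma}
\label{lem:phase}
Let $(\lambda,y^*)$ be either $(1-\theta,\tau)$ or $(\tau,1)$, and let $M^*\geq Kd$ be an integer. Suppose that a run is in a state with $M_0\geq M^*$ open items, density $p_0$ and surplus $y_0$, where
\[|p_0-1/2|\leq\beta/4\qquad\text{and}\qquad y_0\geq 5y^*(M^*/M_0)^\lambda.\]
With probability at least $\tau/n$, this state or a later one has at least $M^*$ open items, density within $\beta/4$ of $p_0$, and surplus at least $y^*$.
\end{lemma}

\begin{proof}
Stop as soon as $y\geq y^*$, or $|p-p_0|>\beta/5$, or $M=M^*$. Call the outcome a \emph{success} if $y\geq y^*$ at that time. Each step changes the density by at most $1/M^*\leq\beta/20$. So all states up to and including the stopping time have $|p-p_0|\leq\beta/4$ and are regular.

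For $t\geq M^*$, let $\Gamma(t)=\prod_{i=M^*}^{t-1}(1+\lambda/i)$. Since $0<\lambda\leq 1$, we have
\[(t/M^*)^\lambda\leq\Gamma(t)\leq t/M^*.\]
Consider $Y=\Gamma(M)\,y$, which starts at a value of at least $5y^*$. Before the stopping time we have $y<y^*$, and for both choices of $(\lambda,y^*)$ this implies $\min\{(1-\theta)y_+,\tau\}\geq\lambda y$. Lemma \ref{lem:step} and \eqref{eq:drift} give
\[\E y'\geq\left(1+\frac{\lambda}{M-1}\right)y-\frac{1}{m(M-1)}.\]
Each step thus decreases the expectation of $Y$ by at most $1/(mM^*)$. There are at most $m$ steps and $1/M^*\leq\tau\leq y^*$, so $\E Y\geq 4y^*$ at the stopping time.

We bound the contribution of the failures to this expectation. Failures with $M=M^*$ contribute at most $y^*$. A failure with $M=t>M^*$ has $Y\leq ty^*$ and requires $|p-p_0|>\beta/5$. Whichever items are picked, the density evolves as in drawing without replacement from an urn. Its value when $t$ items are open is therefore distributed as the mean of $t+|Z|$ draws without replacement from a $0/1$ population with mean $p_0$. By Hoeffding's inequality \cite{Hoeffding63}, a deviation of more than $\beta/5$ has probability at most $2e^{-2\beta^2t/25}$. By \eqref{eq:K}, these failures contribute at most $y^*$ in total.

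The successes therefore contribute at least $2y^*$. Since $y\leq n/M$, we always have $Y\leq n$, so the probability of success is at least $2y^*/n\geq\tau/n$.
\end{proof}

It remains to turn weight into undecided agents. For this we use Lov\'asz's form of the Kruskal--Katona theorem.

\begin{lemma}[{\cite[Problem 13.31]{Lovasz79}}]
\label{lem:kk}
If a family consists of $\binom xh$ sets of size $h$, where $x\geq h$ is real, then at least $\binom{x}{h-1}$ sets of size $h-1$ are contained in a member of the family.
\end{lemma}

\begin{lemma}
\label{lem:undecided}
If Step 1 is performed in a regular state, then each agent $i$ is undecided between $A'$ and $B'$ with probability at least $\frac dM\,w(\E g_i)$.
\end{lemma}

\begin{proof}
Let $\mu=\E g_i$; we may assume that $0<\mu<1$. Define $f(X)=f_i(A\cup X)$ for $X\subseteq U$, and let $\nu_h$ be the average of $f$ over the sets of size $h$. The sequence $\nu_h$ is nondecreasing. The indicator that agent $i$ is undecided equals $f_i(S\setminus B')-f_i(A')$, so its expectation is $\nu_{a+d}-\nu_a$. Every set $X$ in the slice has $a\leq|X\setminus Z|\leq a+d$, and hence $\nu_a\leq\mu\leq\nu_{a+d}$.

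Suppose for contradiction that $\nu_{a+d}-\nu_a<\frac dMw(\mu)$. By the choice of $K$,
\begin{equation}
\label{eq:near}
|\nu_h-\mu|\leq 0.01\min\{\mu,1-\mu\}\qquad\text{for } a\leq h\leq a+d.
\end{equation}
We will show that $M(\nu_h-\nu_{h-1})\geq w(\mu)$ for each $h$ with $a<h\leq a+d$. Summing over $h$ then gives the contradiction.

Write the number of sets of size $h$ on which $f$ vanishes as $\binom xh$, with $x\geq h$. If $x>M-1$, then Lemma \ref{lem:kk} gives $\nu_{h-1}\leq(h-1)/M$. In that case, we replace $f$ by $X\mapsto 1-f(U\setminus X)$, $h$ by $M-h+1$, and $\mu$ by $1-\mu$. This leaves the desired inequality unchanged, and the new value of $x$ is at most $M-1$. We may thus assume that $x=M-1-z$ with $z\geq 0$.

Let $b=M-h$, so that $z\leq b-1$ and, by \eqref{eq:band}, $0.49M\leq b\leq 0.51M$. Define
\[\rho=\frac{\binom xh}{\binom{M-1}{h}}=\prod_{t=b}^{M-1}\frac{t-z}{t}\in(0,1].\]
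Then $1-\nu_h=\rho b/M$, and
\[\ln\frac1\rho\leq\sum_{t=b}^{M-1}\frac{z}{t-z}\leq\frac{zb}{b-z}\sum_{t=b}^{M-1}\frac1t\leq\frac34\cdot\frac{zb}{b-z}.\]
By Lemma \ref{lem:kk} and the monotonicity of $f$, we have $1-\nu_{h-1}\geq(1-\nu_h)\frac{b+1}{b-z}$. Therefore
\[M(\nu_h-\nu_{h-1})\geq\rho\,\frac{(1+z)b}{b-z}\geq\rho\left(1+\frac43\ln\frac1\rho\right).\]

The right-hand side is concave in $\rho$ and is at least $1$ at both $\rho=0.6$ and $\rho=1$. Since $w\leq 1$, we are done if $\rho\geq 0.6$. If $\rho<0.6$, the right-hand side is at least $1.11\rho(1+\ln\frac1\rho)$. On the other hand, \eqref{eq:near} gives $2(1-\mu)\leq 1.04\rho$. As $t(1+\ln\frac1t)$ is increasing on $(0,1]$, it follows from \eqref{eq:wupper} that
\[w(\mu)=w(1-\mu)\leq 1.05\cdot 1.04\,\rho\left(1+\ln\frac1\rho\right),\]
and $1.05\cdot 1.04<1.11$.
\end{proof}

We can now assemble the pieces.

\begin{proof}[Proof of Theorem \ref{thm:main}]
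Let $K'=\lceil(5/\tau)^{1/\tau}\rceil K$ and $C=5K'$. The assumption says that the initial surplus $\sigma/m$ lies between $C(d/m)^{1-\theta}$ and $1$. In particular, $m\geq K'd$ and $\sigma/m\geq 5\tau(K'd/m)^{1-\theta}$.

Apply Lemma \ref{lem:phase} to the initial state with $(\lambda,y^*)=(1-\theta,\tau)$ and $M^*=K'd$. With probability at least $\tau/n$, the run reaches a state with $M\geq K'd$, $|p-1/2|\leq\beta/4$ and $y\geq\tau$. By the choice of $K'$, such a state has $y\geq 5(Kd/M)^\tau$. We may therefore apply Lemma \ref{lem:phase} again, with $(\lambda,y^*)=(\tau,1)$ and $M^*=Kd$. Altogether, with probability at least $\tau^2/n^2$, the run reaches a regular state with $y\geq 1$.

In this state the weights add up to at least $qM$. By Lemma \ref{lem:undecided}, the expected number of undecided agents in Step 1 is at least $qd$. This number is an integer and is at most $n$, so it is at least $qd$ with probability at least $1/n$. When that happens, $S\setminus A'$ or $S\setminus B'$ has margin at least $qd$. Each run thus succeeds with probability at least $\tau^2/n^3$, which proves both the existence of the set and the bound on the expected running time.
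\end{proof}

\section{Multicolorings of Kneser Graphs}
\label{sec:kneser}

In this section, we relate margins to multicolorings. The link is the same as the one between unanimously agreeable sets and ordinary colorings \cite{ManurangsiSu19,Haviv22}, with each color playing the role of an agent.

\begin{lemma}
\label{lem:colors}
If $K(m,k)$ has a $b$-fold coloring with at most $n$ colors, then there are $n$ agents with monotonic preferences such that every set of $m-k$ items has at least $b$ opponents.
\end{lemma}

\begin{proof}
Let agent $i$ have utility $1$ for a set if it contains a $k$-set that received color $i$, and utility $0$ otherwise. These utilities are monotonic. Suppose that a $k$-set $R$ received color $i$. No $k$-subset of $S\setminus R$ received this color, so agent $i$ is an opponent of $S\setminus R$. As $R$ received $b$ colors, the lemma follows.
\end{proof}

We first deduce that Theorem \ref{thm:main} is tight. Since margins have the same parity as $n$, the following theorem determines the worst-case margin exactly in our range.

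\begin{theorem}
\label{thm:tight}
Under the assumptions of Theorem \ref{thm:main}, there are $n$ agents with monotonic preferences for whom every set of $m-k$ items has margin at most $qd+1$.
\end{theorem}

\begin{proof}
Let $r=k-\left\lfloor\frac{\sigma-d}{2}\right\rfloor$. Since $3d\leq\sigma\leq m$, we have $0\leq r<k$. Stahl \cite{Stahl76} showed that $K(m,k)$ has a $(qk-r)$-fold coloring with $qm-2r$ colors, and $qm-2r\leq n$ by the choice of $r$. By Lemma \ref{lem:colors}, there is an instance in which every set of $m-k$ items has at least $qk-r=\left\lfloor\frac{n-qd}{2}\right\rfloor$ opponents, and hence margin at most $qd+1$.
\end{proof}

In the other direction, Theorem \ref{thm:main} rules out colorings with fewer colors than Stahl's.

\begin{theorem}
\label{thm:stahl}
For every $\varepsilon\in(0,1/2)$, there exists a constant $C'$ such that for all positive integers $k,d,q$ and every integer $r$ with
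\[0\leq r\leq k-C'd^{1/2-\varepsilon}k^{1/2+\varepsilon},\]
we have $\chi_{qk-r}(K(2k+d,k))=q(2k+d)-2r$.
\end{theorem}

\begin{proof}
Let $m=2k+d$ and $C'=2C$, where $C$ is the constant of Theorem \ref{thm:main}. The upper bound is due to Stahl \cite{Stahl76}. For the lower bound, suppose that there is a $(qk-r)$-fold coloring with at most $n=qm-2r-1$ colors.

We have $n=(q-1)m+\sigma$, where $\sigma=d+2(k-r)-1\leq m$. The assumption on $r$ forces $d\leq k$, so $m\leq 3k$ and
\[\sigma\geq 2(k-r)\geq 4Cd^{1/2-\varepsilon}k^{1/2+\varepsilon}\geq Cd^{1/2-\varepsilon}m^{1/2+\varepsilon}.\]
Apply Theorem \ref{thm:main} to the agents given by Lemma \ref{lem:colors}. We obtain a set of $m-k$ items with at most $\frac{n-qd}{2}=qk-r-\frac12$ opponents, contradicting Lemma \ref{lem:colors}.
\end{proof}

In particular, for every $\delta>0$ there is a $c>0$ such that Stahl's conjecture holds whenever $m\leq(2+c)k$ and $r\leq(1-\delta)k$. For fixed $d$, at most $k^{1/2+o(1)}$ values of $r$ are left undecided.

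\section{Conclusion}

We have studied how large a majority can be won by a set of $\frac{m+d}{2}$ items when preferences are only assumed to be monotonic. If $n=(q-1)m+\sigma$ and $C_\varepsilon d^{1/2-\varepsilon}m^{1/2+\varepsilon}\leq\sigma\leq m$, the worst-case margin is $qd$ up to parity, and a randomized greedy algorithm attains it in expected polynomial time. For the Kneser graphs $K(m,k)$ with $m=(2+o(1))k$, this proves Stahl's conjecture for every $q$ and almost every $r$.

Several questions remain. Stahl's conjecture predicts the same margin as soon as $\sigma>d$. For $q=1$, the end of this range is Lov\'asz's theorem, so reaching it will presumably require a way to combine our weights with a topological argument. A smaller step would be to remove the $\varepsilon$ from our exponents. Our theorems also say nothing when $d$ is comparable to $m$, and it would be interesting to cover almost all values of $r$ in that regime as well. Lastly, the instances in Theorem \ref{thm:tight} use general monotonic preferences, and one may ask for the worst-case margin under additive or responsive preferences.

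\appendix

\section{Properties of the Gaussian Isoperimetric Function}
\label{app:gauss}

\begin{proof}[Proof of Lemma \ref{lem:gauss}]
(i) Let $z=\Pr[\Norm>u]$ with $u\geq 0$, and let $H(u)=\varphi(u)/\Pr[\Norm>u]$. Then
\[\frac{I(z)}{I(1/2)}=2z\cdot\frac{H(u)}{H(0)}\qquad\text{and}\qquad\int_0^uH(t)\,dt=\ln\frac1{2z}.\]
The quantity $H(t)-t=\E[\Norm-t\mid\Norm>t]$ is nonincreasing, because the normal density is log-concave. Hence $H'(t)=H(t)(H(t)-t)\leq H(0)H(t)$ for $t\geq 0$. Integrating from $0$ to $u$ gives $H(u)\leq H(0)\left(1+\ln\frac1{2z}\right)$, as required.

(ii) We first check that $c=-1/\psi''$ is positive and concave on $(0,1)$ for both choices of $\psi$. For $\psi=I$, we have $c=I$. For $\psi=\Psi$, we have $c=\frac{2I}{2-I}$, which is positive since $I<0.4$. Differentiating twice shows that $c''\leq 0$ is equivalent to $2I\cdot(I')^2\leq 2-I$. This holds because $I\cdot(I')^2=u^2\varphi(u)<0.3$. In particular, $\Psi$ is concave, and as it vanishes at $0$ and $1$, it is nonnegative.

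By continuity, we may assume that $G$ takes values in $(0,1)$. For a random variable $R$ with finitely many values in $(0,1)$, Taylor's formula gives
\[\psi(\E R)-\E\,\psi(R)=\E\int_0^1\frac{(1-t)(R-\E R)^2}{c\big(\E R+t(R-\E R)\big)}\,dt.\]
Since $c$ is positive and concave, the map $(a,z)\mapsto a^2/c(z)$ is jointly convex. The left-hand side is therefore a convex functional of $R$.

Number the bits $x_1,x_2,\dots$, and let $G_j=\E[G\mid x_1,\dots,x_j]$. By independence, $\E[G\mid x_j]$, viewed as a function of $x_j$, is the average of $G_j$ over $x_1,\dots,x_{j-1}$. Jensen's inequality for the functional above yields
\[\psi(\E G)-\E\,\psi(\E[G\mid x_j])\leq\E\,\psi(G_{j-1})-\E\,\psi(G_j).\]
Summing over $j$ completes the proof.
\end{proof}

\end{document}
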